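# Parsimony recovers the isoform frequencies of a generic probabilistic splice graph from logarithmically many linked reads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A probabilistic splice graph (PSG) can describe exponentially many isoforms with few parameters. LeGault and Dewey suggested explaining RNA-Seq data by a PSG with as few parameters as possible, but left open how to infer the dependencies between processing events. A single short read cannot reveal a dependency between distant events. Barcoding protocols supply several reads from one molecule, and we ask how many are needed.

**Results:** We assume error-free, mappable reads placed uniformly and independently along a molecule, and edge weights outside a set of measure zero. For any PSG with $d$ effective parameters, $\lfloor\log_2(d+2)\rfloor$ reads per molecule suffice for parsimony: every PSG with at most $d$ effective parameters and the same read distribution has the same isoform frequencies. For every $d\ge2$, there is a graph for which one read fewer fails. With $k>\log_2(d+1)$ reads, every wrong explanation has at least $d+k+1$ parameters. We also give a polynomial-time algorithm that recovers the isoform distribution from exact moments without knowing the graph, using at most about twice the optimal number of reads. At a fixed detection probability, its sample size is polynomial in the size of the graph, the inverse accuracy and a condition number.

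## 1 INTRODUCTION

The isoforms of a gene arise from a series of alternative processing (AP) events, which need not be independent. LeGault and Dewey (2013) modeled RNA-Seq data with PSGs, in which dependencies are expressed by the shape of the graph. They showed how to estimate the weights of a given graph, and gave a sufficient condition for those weights to be identifiable. They also proposed that an assembler should minimize the number of PSG parameters instead of the number of isoforms, and they named the choice of graph as a major unsolved task.

Two obstacles stand in the way of this proposal. The first is that ordinary reads lack the necessary information. If two cassette exons are separated by a constitutive exon longer than the sequenced fragments, the data say nothing about how often the two occur together. Barcoding can link distant reads from one molecule (Hagemann-Jensen *et al.*, 2020; Tilgner *et al.*, 2018), but a molecule may still be covered only sparsely.

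The second obstacle is that the simplest graph explaining the data need not be right. Even if the weights of the true graph are identifiable, a different graph of the same size might fit equally well and imply different isoforms.

In this article, we determine how many linked reads remove both obstacles. Our results hold for an idealized read model (Section 2.2), for every graph, and for almost every choice of its weights. Competing graphs may have any weights.

First, we show that $\lfloor\log_2(d+2)\rfloor$ reads per molecule make parsimony correct, where $d$ is the effective number of parameters. For the graphs in common use, $d$ is just the number of free edge weights. As a function of $d$, the bound is exact. Second, we show that with at most one more read, every wrong explanation loses by a margin that grows with the number of reads. Lastly, we give an efficient algorithm that recovers the isoform distribution without a search over graphs. If the true graph is deterministic, it also returns a PSG with the minimum number of parameters. Complete proofs are in the Supplementary Material below.

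### 1.1 Related work

Identifiability from RNA-Seq has mostly been studied for a given list of isoforms, where it is a linear rank condition (Hiller *et al.*, 2009; Lacroix *et al.*, 2008). Later work quantifies flows on splice graphs (Ma *et al.*, 2021) and computes the range of abundances consistent with the data (Zheng *et al.*, 2022). Proposition 1 of LeGault and Dewey (2013) concerns a known graph whose edges can be recognized from single reads.

A distribution on $s$ binary strings is determined by its marginals of order $\lfloor\log_2s\rfloor+1$ (Kahle, 2010), and it can be learned efficiently from samples with erasures (Moitra and Saks, 2013). A PSG with $p$ parameters can have $2^p$ isoforms, so these results give only a number of reads linear in $p$. Logarithmic bounds are known for generic latent class models (Allman *et al.*, 2009), generic hidden Markov models (Huang *et al.*, 2016), and sparse hidden Markov models with random outputs and conditions on the transition graph (Sharan *et al.*, 2017). Here the graph and its labels are arbitrary and unknown, and only the weights of existing edges are generic.

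We borrow several ideas. Comparing models by dimension is standard (Geiger *et al.*, 1996); Asiaee *et al.* (2026) use it to identify sparsest Gaussian causal models from the full covariance. Differentiating a relation to make it linear in its highest derivative is a basic device of differential algebra, used for identifiability by Ljung and Glad (1994). Our Lemma 3 is a version of rank concentration and of the cone-closed bases of polynomial identity testing (Agrawal *et al.*, 2013; Forbes *et al.*, 2018). The matrix product in Section 2.3 and the style of its error analysis come from the learning of weighted automata and spectral methods (Beimel *et al.*, 2000; Carlyle and Paz, 1971; Hsu *et al.*, 2012). To our knowledge, the exact threshold, the parameter gap, and efficient recovery of an arbitrary generic PSG from low-order marginals are new.

### 1.2 Probabilistic splice graphs

We describe a gene by $n$ *markers*, numbered in 5′–3′ order. These are its exonic segments, together with any splice junctions that we choose to track. An isoform is identified with the vector $x\in\{0,1\}^n$ of markers that it contains.

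A PSG (Chang *et al.*, 2005; Jenkins *et al.*, 2006) is a directed acyclic graph $G=(V,E)$ with one source $v_0$ and one sink $v_M$. Each vertex $v$ carries a set $\lambda(v)$ of markers, which may be empty and is empty for $v_0$ and $v_M$. Markers increase strictly along every path, and each path $t$ from $v_0$ to $v_M$ spells an isoform $x(t)$. The edges have weights $\alpha_{uv}\ge0$, which sum to one at each $u\ne v_M$. The isoform distribution is

$$P(x)=\sum_{t:\,x(t)=x}\ \prod_{(u,v)\in t}\alpha_{uv}.$$

Many vertices may carry the same marker. This is how a graph remembers an earlier AP event. We call $G$ *unambiguous* if different paths spell different isoforms, as in the usual line, exon and unfactorized graphs.

## 2 METHODS

We first define the quantities in which our results are stated. We then describe the read model and the reconstruction algorithm.

### 2.1 PSG notation and derived quantities

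Let $X$ have distribution $P$. For $A\subseteq\{1,\dots,n\}$, put $X_A=\prod_{i\in A}X_i$ and

$$\mu_A=\mathbb E[X_A],\qquad \mu_\emptyset=1.$$

We call $\mu_A$ a *moment of order* $|A|$. The moments determine $P$ by inclusion–exclusion. We write $\mu_i$ for $\mu_{\{i\}}$ and $A\cup i$ for $A\cup\{i\}$.

Dropping one out-edge at each vertex other than $v_M$ leaves

$$p(G)=\sum_{u\ne v_M}(\operatorname{outdegree}(u)-1)$$

free weights. The *effective number of parameters* $d(G)$ is the generic rank of the Jacobian of the map from the free weights to $P$. Thus $d(G)\le p(G)$. Equality holds for unambiguous graphs, because $P$ then gives the probability of each path, and hence each weight.

The weights are *generic* if the free weights are algebraically independent over $\mathbb Q$. The non-generic weights form a set of measure zero.

For $0\le c\le n$, let $H^c$ be the matrix with entries $\mu_{A\cup B}$, with rows $A\subseteq\{1,\dots,c\}$ and columns $B\subseteq\{c+1,\dots,n\}$. The *rank* of the PSG is $r=\max_c\operatorname{rank}H^c$. It measures how much the graph must remember at any one point of the gene. We show in Section S5 that $r\le\min(|V|,\,p(G)+1)$.

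### 2.2 A linked-read model

Let $\ell(x)$ be the length of isoform $x$, and let $m_s(x)$ be the number of its positions at which read $s$ begins. Suppose that each position of each molecule emits an independent Poisson number of error-free reads, with a common mean, and that reads from one molecule share a barcode. Pooled over molecules, ordered $k$-tuples of reads sharing a barcode follow the *$k$-read distribution*

$$Q_k(s_1,\dots,s_k)=\frac{\sum_xP(x)\,m_{s_1}(x)\cdots m_{s_k}(x)}{\sum_xP(x)\,\ell(x)^k}.\tag{1}$$

For $k=1$, this is the single-end model of LeGault and Dewey (2013). A second PSG $(G',\alpha')$ on the same markers *explains the $k$-read data* if it has the same $Q_k$. We denote its isoform distribution and moments by $P'$ and $\mu'_A$.

Throughout, we assume that reads are *mappable*. This means that there are known sets of reads $\mathcal R_0,\dots,\mathcal R_n$ and constants $\nu_i>0$ such that every isoform of the gene satisfies

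$$\sum_{s\in\mathcal R_0}m_s(x)=\nu_0,\qquad \sum_{s\in\mathcal R_i}m_s(x)=\nu_ix_i\quad(1\le i\le n).$$

For aligned reads, $\mathcal R_i$ can be the reads that begin in segment $i$, or those that cross junction $i$ at a fixed offset. The reference set $\mathcal R_0$ can be the reads that begin in a constitutive segment, or at the last base before the poly(A) tail.

For $A=\{i_1,\dots,i_j\}$ with $j\le k$, (1) gives

$$\mu_A=\frac{\nu_0^{\,j}}{\nu_{i_1}\cdots\nu_{i_j}}\cdot\frac{Q_k(\mathcal R_{i_1}\times\dots\times\mathcal R_{i_j}\times\mathcal R_0^{k-j})}{Q_k(\mathcal R_0^k)}.\tag{2}$$

So $Q_k$ determines all moments of order at most $k$.

### 2.3 Reconstruction without a graph

Order sets $A$ by the value of $\sum_{i\in A}2^i$. A row of a matrix is a *pivot* if it is not in the span of the earlier rows. Pivot columns are defined likewise. For a family $\mathcal B$ of columns of $H^c$, put

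$$\mathcal B^+=\mathcal B\cup\{B\cup j:B\in\mathcal B,\ j>c\}.$$

For each $c=0,\dots,n$, the algorithm performs the following steps.

1. Set $\mathcal B=\{\emptyset\}$.
2. Let $\mathcal A$ be the pivot rows of the submatrix $H^c[\,\cdot\,,\mathcal B^+]$.
3. If $|\mathcal A|=|\mathcal B|$, stop and set $\mathcal A_c=\mathcal A$, $\mathcal B_c=\mathcal B$. Otherwise, replace $\mathcal B$ by the pivot columns of $H^c[\mathcal A,\,\cdot\,]$ and return to step 2.

To find pivot rows, it starts from $\emptyset$. For $i=1,\dots,c$ in turn, it tests only the rows $A\cup i$ for which $A\subseteq\{1,\dots,i-1\}$ is already a pivot, in increasing order. Each test computes the rank of the matrix formed by the candidate and the pivots found so far. Columns are treated in the same way.

Let $H_c=H^c[\mathcal A_c,\mathcal B_c]$. For $a\in\{0,1\}$, define

$$C_c(a)=\big(\mathbb E[X_A\,\mathbf 1\{X_c=a\}\,X_B]\big)_{A\in\mathcal A_{c-1},\,B\in\mathcal B_c},\qquad M_c(a)=H_{c-1}^{-1}C_c(a).$$

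Each entry of $C_c(a)$ is a moment or a difference of two moments. The algorithm outputs the matrices $M_c(a)$, which represent the isoform distribution as

$$P(x)=M_1(x_1)M_2(x_2)\cdots M_n(x_n).\tag{3}$$

## 3 RESULTS

### 3.1 The number of reads needed for parsimony

**THEOREM 1.** *Let $G$ be any PSG with generic weights. Put $d=d(G)$, and let*

$$k\ge\lfloor\log_2(d+2)\rfloor .$$

*Then:*

1. *Every isoform frequency is a rational function of the moments of order at most $k$.*
2. *If $(G',\alpha')$, with arbitrary weights, explains the $k$-read data, then $d(G')\ge d$. If $d(G')=d$, then $P'=P$.*

*In particular, if $G$ is unambiguous, then every explanation with at most $p(G)$ free weights has the true isoform frequencies.*

The bound does not otherwise depend on the number of isoforms, the length of the gene or the distance between dependent events. The *Dscam* graph of LeGault and Dewey (2013) has 74 free weights. Six reads suffice for any graph with that many generic weights, whatever dependencies it encodes.

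Theorem 1 also justifies choosing the graph by penalized likelihood.

**COROLLARY 1.** *Under the assumptions of Theorem 1, draw $N$ independent tuples from $Q_k$. Maximize the log-likelihood minus $\frac12d(G')\log N$ over a fixed finite family of graphs containing $G$, and over their weights. The fitted isoform distribution converges in probability to $P$ as $N\to\infty$.*

The threshold cannot be lowered for any $d\ge2$.

**THEOREM 2.** *Let $p\ge2$ and $k=\lfloor\log_2(p+2)\rfloor$. There is an unambiguous PSG $G$ with $p(G)=p$ such that, for every choice of positive weights, some PSG $G'$ with $p(G')\le p$ explains the $(k-1)$-read data and has $P'\ne P$. If $p+2$ is not a power of two, we can take $G'=G$.*

Thus the worst case needs exactly two reads for 2–5 parameters, three for 6–13, four for 14–29, and so on.

Genericity is essential. Take $q$ well-separated cassette exons, and a graph that remembers the parity of the number included so far. It has $p=2q-1$. One choice of weights gives the uniform distribution on even patterns, and another gives the uniform distribution on odd patterns. Fewer than $q=(p+1)/2$ reads cannot distinguish them (Section S3).

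### 3.2 The cost of a wrong explanation

Say that $G$ is *locally identifiable at order $j$* if the Jacobian of its moments of order at most $j$ has generic rank $d(G)$.

**THEOREM 3.** *Let $G$ have generic weights, put $d=d(G)$, and suppose that $G$ is locally identifiable at order $k-1$. This always holds if $k>\log_2(d+1)$. If $(G',\alpha')$, with arbitrary weights, explains the $k$-read data and $P'\ne P$, then*

$$p(G')\ \ge\ d(G')\ \ge\ d+k+1.$$

An assembler therefore need not find the exact minimum. Any explanation within $k$ parameters of $d$ has the right frequencies.

The theorem also gives better bounds for particular graphs. Suppose that each edge out of a branching vertex has its own junction marker, as in the first identifiability condition of LeGault and Dewey (2013). Then the weights are ratios of sums of first-order moments, and we may take $k=2$. Two linked reads then exclude every wrong graph with at most $p(G)+2$ parameters, however large the gene.

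The margin can be attained. Three independent, well-separated cassette exons have $d=3$, and their 2-read data have a wrong explanation with six parameters (Section S3).

### 3.3 Efficiency of reconstruction

**THEOREM 4.** *For any PSG of rank $r$ with generic weights, the algorithm of Section 2.3 returns matrices of size at most $r\times r$ that satisfy (3). It is given neither $G$ nor $r$. It uses $\operatorname{poly}(n,r)$ arithmetic operations on exact moments of order at most $2\lfloor\log_2r\rfloor+2$.*

Isoform frequencies, and joint frequencies of the presence or absence of any chosen markers, follow from (3) by matrix multiplication. Since $r\le p(G)+1$, the algorithm uses at most about twice the number of reads in Theorem 2. As a function of $r$, it is within one read of optimal, because $2\lfloor\log_2r\rfloor$ reads can fail even for a known graph (Section S3).

The matrices in (3) involve only moments of order at most $2\lfloor\log_2r\rfloor+1$. Theorem 3 therefore applies with $k=2\lfloor\log_2r\rfloor+2$. For graphs of bounded rank, a bounded number of reads makes parsimony correct.

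The matrices may have negative entries. For one important class of graphs we can convert them to an optimal PSG. Call $G$ *deterministic* if every vertex other than $v_0$ and $v_M$ carries a marker, and the children of each vertex have distinct first markers. Here $v_M$ counts as having first marker $n+1$. Exon graphs of any order are deterministic if alternative successors begin at different positions.

**COROLLARY 2.** *Let $G$ be deterministic with generic weights, and let $k=2\lfloor\log_2r\rfloor+2$. From exact moments of order at most $k$, one can construct a PSG with distribution $P$ in $\operatorname{poly}(n,|V|)$ arithmetic operations. It has the fewest free weights among all PSGs, deterministic or not, that explain the $k$-read data.*

For finite samples, suppose that $N$ molecules are drawn independently from $P$. Each marker $i$ that is present is detected independently with a known probability $\rho_i\ge\rho$. The Poisson model has this form if $\mathcal R_0,\dots,\mathcal R_n$ are disjoint and we keep the molecules with a reference read. We estimate $\mu_A$ by the fraction of molecules in which all of $A$ is detected, divided by $\prod_{i\in A}\rho_i$.

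Let $\sigma\in(0,1]$ be a lower bound on the nonzero singular values of the $H_c$ and of the matrices tested in the exact run of the algorithm.

**THEOREM 5.** *Let the weights be generic, let $0<\varepsilon,\gamma<1$, and put $k=2\lfloor\log_2r\rfloor+2$ and $\eta=\varepsilon\sigma^3/(24nr^3)$. Run the algorithm on estimated moments, taking the rank of a matrix to be its number of singular values above $\sigma/2$. If*

$$N\ge3\rho^{-k}\eta^{-2}\log\big(2(n+1)^k/\gamma\big),$$

*then, with probability at least $1-\gamma$, the resulting matrix product $\hat P$ satisfies $\sum_x|\hat P(x)-P(x)|\le\varepsilon$.*

We have $\rho^{-k}\le\rho^{-2}r^{2\log_2(1/\rho)}$. For fixed $\rho$, the sample size is therefore polynomial in $n$, $r$, $1/\sigma$ and $1/\varepsilon$. Some measure of conditioning must appear, since for $\rho<1$ generic weights near the parity example can require exponentially many molecules (Section S3).

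## 4 DISCUSSION

We have shown that minimizing the effective number of PSG parameters is a sound way to infer dependencies between AP events, provided that the weights are generic and enough reads are linked. The number of reads needed is logarithmic in the size of the model. Molecules do not have to be covered from end to end.

The reason is that PSGs are closed under favoring the isoforms that contain a given marker. Any relation among the moments of a graph persists under this reweighting. Differentiating such a relation expresses a higher moment in terms of lower ones. A graph with few parameters has a relation on every moderately large set of markers, and so its low-order moments determine the rest.

The results have limits. They concern reads that may lie anywhere on a molecule, and do not apply to ordinary paired-end libraries with short inserts. We have not modeled sequencing error, positional bias or barcode collisions, and we report no experiments. We give no general lower bound on $\sigma$. Two computational questions remain open: whether the threshold of Theorem 1 can be reached in polynomial time, and whether Corollary 2 extends to all unambiguous graphs.

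## SUPPLEMENTARY MATERIAL

### S1 Reweighting and algebraic relations

For generic weights, let $K\subset\mathbb R$ be the field generated over $\mathbb Q$ by all moments. Let $K_j$ be the subfield generated by those of order at most $j$. By the Jacobian criterion, $K$ has transcendence degree $d(G)$, and $G$ is locally identifiable at order $j$ exactly when $K$ is algebraic over $K_j$.

We use polynomials over $\mathbb Q$ in variables $y_A$, $A\ne\emptyset$. A polynomial *vanishes on $G$* if substituting the moments gives zero for all weights. This is equivalent to giving zero at one generic choice of weights. We need two standard facts.

**(F1)** Let $\zeta$ be a common zero, in any extension of $\mathbb Q$, of the polynomials that vanish on $G$. Then $\mathbb Q(\zeta)$ has transcendence degree at most $d(G)$. If equality holds, every polynomial that is zero at $\zeta$ vanishes on $G$. This is because a finitely generated domain loses transcendence degree on passing to a proper prime quotient.

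**(F2)** Let $\Omega$ be a finitely generated extension of $\mathbb Q$ of transcendence degree $h$. The derivations from $\Omega$ into an extension field form an $h$-dimensional vector space over that field. A derivation is determined by its values on any subfield over which $\Omega$ is algebraic.

Define formal derivations by $\Delta_iy_A=y_{A\cup i}-y_Ay_i$.

**LEMMA 1.** *(a) For any weights and any $z\in(0,\infty)^n$, the distribution proportional to $P(x)\prod_iz_i^{x_i}$ is also an isoform distribution of $G$.*

*(b) If $F$ vanishes on $G$, then so does $\Delta_iF$. For generic weights, there are derivations $D_i$ of $K$ with*

$$D_i\mu_A=\mu_{A\cup i}-\mu_A\mu_i.\tag{4}$$

*Proof.* Write $z^{\lambda(v)}=\prod_{i\in\lambda(v)}z_i$. Define $Z_{v_M}=1$ and $Z_u=\sum_v\alpha_{uv}z^{\lambda(v)}Z_v>0$, and put

$$\alpha^z_{uv}=\alpha_{uv}\,z^{\lambda(v)}Z_v/Z_u.$$

These are valid weights. Along a path $t$, the $Z$ factors telescope, so the weight of $t$ is multiplied by $\prod_iz_i^{x_i(t)}/Z_{v_0}$. This proves (a).

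At $z=\mathbf 1$, every $Z_u$ equals one. Hence $\partial\alpha^z_{uv}/\partial z_i$ at $z=\mathbf 1$ is a polynomial over $\mathbb Q$ in the free weights. Let $D_i$ be the derivation of this polynomial ring that sends each free weight to that derivative. By the chain rule, $D_i\mu_A$ is the derivative of the reweighted moment at $z=\mathbf 1$. This is $\operatorname{Cov}(X_A,X_i)$, which gives (4).

It follows that $(\Delta_iF)(\mu)=D_i(F(\mu))$, which proves the first claim of (b). For generic weights, the polynomial ring embeds in $\mathbb R$. So $D_i$ extends to $\mathbb Q(\alpha)$, and it preserves $K$ by (4). ∎

**LEMMA 2.** *Let the weights be generic. Suppose that the moments $\mu_A$ with $\emptyset\ne A\subsetneq S$ are algebraically dependent over $\mathbb Q$. Then there are polynomials $F,\Phi,\Psi$ in the variables $y_A$, $A\subsetneq S$, such that $F(\mu)=0$, $\Phi(\mu)\ne0$, and $\Phi y_S+\Psi$ is obtained from $F$ by applying a sequence of the $\Delta_i$. In particular,*

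$$\mu_S=-\Psi(\mu)/\Phi(\mu).$$

*Proof.* Choose a nonzero relation $F$ of least total degree. Let $A$ be maximal under inclusion among the indices of variables occurring in $F$, and put $\Phi=\partial F/\partial y_A$. This polynomial is nonzero and has smaller degree than $F$, so $\Phi(\mu)\ne0$.

Starting from $B=A$ and $F_A=F$, add the elements $i$ of $S\setminus A$ to $B$ one at a time, and set $F_{B\cup i}=\Delta_iF_B$. We claim that at each stage:

- every index occurring in $F_B$ is a subset of $S$;
- no index occurring in $F_B$ strictly contains $B$;
- $\partial F_B/\partial y_B=\Phi$.

This holds for $B=A$. For the inductive step, write

$$\Delta_iF_B=\sum_C\frac{\partial F_B}{\partial y_C}\,(y_{C\cup i}-y_Cy_i),$$

where $C$ runs over the indices occurring in $F_B$. No index containing $B\cup i$ occurs in the partial derivatives or in $y_C$. Nor does $\{i\}$ contain $B\cup i$, because $B$ is nonempty. Finally, $C\cup i\supseteq B\cup i$ forces $C\supseteq B$, and hence $C=B$. Thus $\Delta_iF_B$ is $\Phi y_{B\cup i}$ plus terms in which no index contains $B\cup i$. This proves the claim.

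At $B=S$ we obtain $F_S=\Phi y_S+\Psi$. By Lemma 1(b), $F_S(\mu)=0$. ∎

### S2 Proofs of Theorem 1 and Corollary 1

Let $|S|\ge k+1$. Then $S$ has $2^{|S|}-2>d$ nonempty proper subsets. Their moments lie in a field of transcendence degree $d$, so Lemma 2 applies to $S$. Induction on $|S|$ gives $K=K_k$, which is part 1.

Now suppose that $(G',\alpha')$ explains the data. By (2), $\mu'_A=\mu_A$ for $|A|\le k$. Hence $\mathbb Q(\mu')$ contains $K_k=K$, and (F1) gives $d(G')\ge d$.

If $d(G')=d$, then (F1) also shows that every polynomial that is zero at $\mu'$ vanishes on $G'$. We prove that $\mu'_S=\mu_S$ by induction on $|S|$, starting from $|S|\le k$. Take $F,\Phi,\Psi$ from Lemma 2. By induction, these have the same values at $\mu'$ as at $\mu$. In particular $F(\mu')=0$, so $F$ vanishes on $G'$. By Lemma 1(b), applied to $G'$, so does $\Phi y_S+\Psi$. Therefore

$$\mu'_S=-\Psi(\mu)/\Phi(\mu)=\mu_S.$$

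The last sentence of the theorem follows from $d(G')\le p(G')\le p(G)=d$. ∎

For Corollary 1, let $\hat Q$ be the empirical distribution of the tuples. Let $G'$ be the selected graph and $Q'_k$ its fitted read distribution. Comparison with the true model gives

$$N\,\mathrm{KL}(\hat Q\|Q'_k)+\tfrac12d(G')\log N\ \le\ N\,\mathrm{KL}(\hat Q\|Q_k)+\tfrac12d\log N.$$

The term $N\,\mathrm{KL}(\hat Q\|Q_k)$ is bounded in probability, by the usual chi-squared limit for a multinomial. Hence $d(G')\le d$ with probability tending to one, and $Q'_k\to Q_k$ in probability.

The weights of the finitely many candidates with $d(G')\le d$ form a compact set, on which $P'$ and $Q'_k$ are continuous. On this set, $Q'_k=Q_k$ implies $P'=P$ by Theorem 1. Thus $Q'_k\to Q_k$ implies $P'\to P$. ∎

### S3 Proof of Theorem 2 and the examples

Consider a gene whose cassette exons are separated and flanked by constitutive exons longer than a read. Each read meets at most one cassette locus, so $m_s(x)$ and $\ell(x)$ are affine functions of the cassette indicators. By (1), $Q_j$ depends only on the moments of order at most $j$ of these indicators.

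For a pattern $b\in\{0,1\}^k$ of $k$ cassette exons, let $\chi(b)=(-1)^{\sum_ib_i}$. The sum of $\chi$ against any monomial that omits one of these exons is zero. Suppose that these $k$ exons are independent of the others. Adding a multiple of $\chi$ to their distribution then leaves $Q_j$ unchanged for all $j<k$.

Let $G$ begin with an unfactorized graph on the $2^k-1$ nonzero patterns. Follow it with $p-(2^k-2)$ independent cassette exons. Then $G$ is unambiguous and $p(G)=p$.

Let $P_0$ be the distribution of the first $k$ exons, and let $\theta>0$ be the least probability of an odd pattern. Then $P_0+\theta\chi$ is a different probability distribution, and it gives probability zero to some odd pattern. It has an unfactorized graph with at most $2^k-2$ free weights. Appending the same independent exons gives $G'$.

If $p+2$ is not a power of two, then $p\ge2^k-1$. In that case we use all $2^k$ patterns and one independent exon fewer. The distribution $P_0+\theta\chi$ then comes from the same graph. ∎

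The examples in the text follow in the same way.

*Three independent exons.* Here $P+\theta\chi$ has at most seven isoforms, so it needs at most six parameters. It has the same $Q_2$ as $P$.

*Rank.* The unfactorized graph on all patterns of $2m+1$ cassette exons has rank at most $2^m$, since one side of each cut has at most $m$ of them. It is not identifiable from $2m$ or fewer reads.

*Parity.* The even and odd distributions on $q$ exons differ by $2^{1-q}\chi$, so they have the same $Q_j$ for $j<q$. Their generating polynomials differ by $2^{1-q}\prod_i(1-z_i)$. Detection with probability $\rho$ multiplies each factor $1-z_i$ by $\rho$. The two laws of the set of detected exons are therefore at total variation distance $\rho^q$. By continuity, nearby generic weights also need $\Omega(\rho^{-q})$ molecules to be distinguished.

### S4 Proof of Theorem 3

We first check the automatic case. Let $k>\log_2(d+1)$ and $|S|\ge k$. The $2^{|S|}-1>d$ moments indexed by nonempty subsets of $S$ are dependent. If those indexed by proper subsets are dependent, Lemma 2 applies. Otherwise, $\mu_S$ is algebraic over them. By induction on $|S|$, $K$ is algebraic over $K_{k-1}$.

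Now let $S$ be a smallest set with $\mu'_S\ne\mu_S$. By (2), $|S|\ge k+1$. Let $\Omega\subset\mathbb R$ be the field generated by $\mu$ and $\mu'$, and let $h\ge d$ be its transcendence degree. Since $K_{k-1}\subseteq\mathbb Q(\mu')$, the field $\Omega$ is algebraic over $\mathbb Q(\mu')$.

Choose a basis $\delta_1,\dots,\delta_h$ of the derivations of $\Omega$, and consider the vectors

$$(\delta_j\mu'_A)_A\quad(1\le j\le h),\qquad (\mu'_{A\cup i}-\mu'_A\mu'_i)_A\quad(i\in S).\tag{5}$$

**These $h+|S|$ vectors are linearly independent over $\Omega$.** A linear relation among them gives a derivation $\delta$ of $\Omega$ and coefficients $b_i\in\Omega$ such that

$$\delta\mu'_A=\sum_{i\in S}b_i(\mu'_{A\cup i}-\mu'_A\mu'_i)\quad\text{for all }A.\tag{6}$$

For $|A|\le k-1$, all primes in (6) can be dropped. So $\delta$ and $\sum_{i\in S}b_iD_i$ agree on $K_{k-1}$. By (F2), they agree on $K$. Hence (6) holds without primes for every $A$.

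Take $A=S\setminus\{j\}$ with $j\in S$, and subtract the two versions of (6). Moments of order less than $|S|$ coincide, so all that remains is

$$b_j(\mu'_S-\mu_S)=0.$$

Thus every $b_j$ is zero. Then $\delta$ is zero on $\mathbb Q(\mu')$, and so $\delta=0$ by (F2). This proves independence.

**Their number is at most $d(G')$.** Let $z_1,\dots,z_n$ be indeterminates. Let $\mu'_A(z)\in\Omega(z)$ be the moments of the distribution proportional to $P'(x)\prod_iz_i^{x_i}$. By Lemma 1(a), a polynomial that vanishes on $G'$ is zero at $\mu'(z)$ for all positive real $z$, and hence identically. By (F1), the field $\mathbb Q(\mu'(z))$ has transcendence degree at most $d(G')$.

Extend each $\delta_j$ to $\Omega(z)$ by $\delta_jz_i=0$. Apply these derivations, and the derivations $\partial/\partial z_i$ for $i\in S$, to the vector $\mu'(z)$. By (F2), the resulting matrix has rank at most $d(G')$. Its entries are regular at $z=\mathbf 1$, where its rows become the vectors (5). Specialization cannot increase rank, so

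$$d(G')\ge h+|S|\ge d+k+1.\qquad∎$$

### S5 Proof of Theorem 4

**The bound on $r$.** Fix $c$. Let $U$ consist of $v_M$, the vertices that carry a marker greater than $c$, and their descendants. Condition on the first vertex of the random path that lies in $U$. The earlier vertices carry only markers at most $c$, and the later ones carry only markers greater than $c$. So $X_{\le c}$ and $X_{>c}$ are conditionally independent. It follows that $\operatorname{rank}H^c$ is at most the number of possible entry vertices, which is at most $|V|$.

Every vertex outside $U$, other than $v_0$, has a parent outside $U$. Therefore the number of edges entering $U$ is at most

$$\sum_{u\notin U}\operatorname{outdegree}(u)-(|V\setminus U|-1)\le p(G)+1.$$

In what follows, all matrices have entries in $K$, so linear dependence over $\mathbb R$ is the same as over $K$.

**LEMMA 3.** *For generic weights and any family $\mathcal C$ of columns, the pivot rows of $H^c[\,\cdot\,,\mathcal C]$ are closed under taking subsets. Hence each has size at most $\lfloor\log_2r\rfloor$. The same holds with rows and columns exchanged.*

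*Proof.* Write $R_A$ for row $A$. For $i\le c$, (4) gives $D_iR_A=R_{A\cup i}-\mu_iR_A$. Suppose that $R_A=\sum b_{A'}R_{A'}$, where the sum is over sets $A'$ earlier than $A$ and $b_{A'}\in K$. Applying $D_i$ for some $i\le c$ outside $A$, and cancelling the terms in $\mu_i$, we get

$$R_{A\cup i}=\sum(D_ib_{A'})R_{A'}+\sum b_{A'}R_{A'\cup i}.$$

Both $A'$ and $A'\cup i$ are earlier than $A\cup i$. Thus a superset of a non-pivot is a non-pivot. There are at most $r$ pivots, so a pivot $A$ satisfies $2^{|A|}\le r$. The argument for columns is identical. ∎

**The search.** In each search, $\emptyset$ is a pivot, because $\mu_\emptyset=1$ is an entry of its row or column. By Lemma 3, the restricted search of Section 2.3 finds every pivot. It tests at most $nr$ further sets, each of size at most $\lfloor\log_2r\rfloor+1$. The family $\mathcal B^+$ has at most $(n+1)r$ members, with the same size bound. So all moments used have order at most $2\lfloor\log_2r\rfloor+2$.

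The columns in $\mathcal B$ are always independent, so $|\mathcal A|\ge|\mathcal B|$ in step 2. If the algorithm does not stop, step 3 increases $|\mathcal B|$ to $|\mathcal A|$. There are therefore at most $r$ rounds for each $c$, and the number of operations is polynomial.

**Stopping is correct.** Let $W$ be the span over $K$ of the columns in $\mathcal B$ when the algorithm stops. Since $|\mathcal A|=|\mathcal B|$, all columns in $\mathcal B^+$ lie in $W$. By (4), $D_jW\subseteq W$ for every $j>c$. Using (4) again, if column $B$ lies in $W$, then so does column $B\cup j$. Starting from $\emptyset$, we see that every column lies in $W$.

Hence $H_c$ is invertible and has the same rank as $H^c$. In particular, $\mathcal A_0=\mathcal B_0=\mathcal A_n=\mathcal B_n=\{\emptyset\}$.

**The product formula.** For functions $\phi$ of $X_{\le c}$ and $\psi$ of $X_{>c}$, we have

$$\mathbb E[\phi\psi]=\big(\mathbb E[\phi X_B]\big)_{B\in\mathcal B_c}\ H_c^{-1}\ \big(\mathbb E[X_A\psi]\big)_{A\in\mathcal A_c}.\tag{7}$$

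For monomials, this is the factorization of a matrix through an invertible submatrix of the same rank. The general case follows by linearity.

For a prefix $x'\in\{0,1\}^c$, define the row vector

$$f_c(x')=\big(\mathbb E[\mathbf 1\{X_{\le c}=x'\}X_B]\big)_{B\in\mathcal B_c}.$$

Applying (7) at $c-1$ gives $f_c(x'a)=f_{c-1}(x')M_c(a)$. Since $f_0=1$ and $f_n(x)=P(x)$, this proves (3). ∎

### S6 Proof of Corollary 2

The $\emptyset$ entry of $f_c(x')$ is the probability of the prefix $x'$. By (7), two prefixes of length $c$ and positive probability give the same conditional law to $X_{>c}$ exactly when their vectors $f_c$ are proportional. Call such prefixes equivalent. Appending the same symbol preserves equivalence, whenever that symbol has positive conditional probability.

Build a graph layer by layer, with one unlabeled vertex for each equivalence class. Join the class of $x'\in\{0,1\}^c$ directly to that of $x'0$. Join it to that of $x'1$ through a vertex carrying marker $c+1$. Give these two choices their conditional probabilities, and omit choices of probability zero. This is a PSG with distribution $P$. It is computed from the $M_c(a)$ with one representative for each class.

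In the deterministic graph $G$, a prefix of length $c$ determines the last vertex $v$ of the path that carries a marker at most $c$. If there is none, take $v=v_0$. The conditional law of $X_{>c}$ depends only on $v$ and $c$. So each layer has at most $|V|$ classes, and the construction takes polynomial time.

The class belonging to $(v,c)$ branches only if $c+1$ is the first marker of a child of $v$, and another child has a later first marker. This happens for $\operatorname{outdegree}(v)-1$ values of $c$. Hence the new graph has at most $p(G)$ free weights.

Conversely, $G$ is unambiguous, and $K=K_k$ by Theorem 4. By (2) and (F1), every explanation $G'$ of the $k$-read data has $p(G')\ge d(G')\ge d(G)=p(G)$. ∎

### S7 Proof of Theorem 5

For $|A|\le k$, the estimate of $\mu_A$ is an average of independent unbiased terms. Each term lies in $[0,\rho^{-k}]$ and has variance at most $\rho^{-k}$. By Bernstein's inequality, the error exceeds $\eta$ with probability at most $2\exp(-N\eta^2\rho^k/3)$. There are at most $(n+1)^k$ such moments. With probability at least $1-\gamma$, all of them are accurate to within $\eta$, and we assume this from now on.

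A tested matrix has at most $(r+1)(n+1)r$ entries. Its error in spectral norm is therefore at most $2r\sqrt n\,\eta<\sigma/2$. By Weyl's inequality, every rank test agrees with the exact run.

Hats denote estimates. We have $\|\hat H_c-H_c\|\le r\eta\le\sigma/2$, $\|\hat C_c(a)-C_c(a)\|\le2r\eta$ and $\|M_c(a)\|\le r/\sigma$. The identity $\hat M-M=\hat H^{-1}\big(\hat C-C-(\hat H-H)M\big)$ then gives

$$\|\hat M_c(a)-M_c(a)\|\le6r^2\eta/\sigma^2.\tag{8}$$

To control the product, we use a norm adapted to each position. For a suffix $x''$, let $g_c(x'')$ be the column vector $\big(\mathbb E[X_A\mathbf 1\{X_{>c}=x''\}]\big)_{A\in\mathcal A_c}$. For a row vector $b$ indexed by $\mathcal B_c$, put

$$|b|_c=\sum_{x''}\big|bH_c^{-1}g_c(x'')\big|.$$

The entries of $g_c$ are nonnegative, and each sums over $x''$ to at most one. Also, summing $g_c(x'')$ over the suffixes that contain $B$ gives column $B$ of $H_c$, so $|b_B|\le|b|_c$. These two facts give

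$$\|b\|_2/\sqrt r\ \le\ |b|_c\ \le\ \sqrt r\,\|b\|_2/\sigma.\tag{9}$$

By (7), $g_{c-1}(ax'')=C_c(a)H_c^{-1}g_c(x'')$. Hence, for $b$ indexed by $\mathcal B_{c-1}$,

$$\sum_a|bM_c(a)|_c=|b|_{c-1}.$$

By (8) and (9),

$$\sum_a\big|b\big(\hat M_c(a)-M_c(a)\big)\big|_c\le\frac{12r^3\eta}{\sigma^3}\,|b|_{c-1}=\frac{\varepsilon}{2n}\,|b|_{c-1}.$$

Let $\hat f_c$ be the product of the first $c$ estimated matrices, and put $e_c=\sum_{x'}|\hat f_c(x')-f_c(x')|_c$. By (7), $\sum_{x'}|f_c(x')|_c=1$. The last two displays therefore give

$$e_c\le e_{c-1}+\frac{\varepsilon}{2n}(1+e_{c-1}),\qquad e_0=0.$$

Thus $\sum_x|\hat P(x)-P(x)|=e_n\le\exp(\varepsilon/2)-1\le\varepsilon$. ∎
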